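# A Noise Threshold and Error Lower Bounds for Edge-Based Sum of Squares Relaxations in Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie's edge-based sum of squares (SOS) relaxation locates sensors by minimizing a quartic least squares polynomial. We prove lower bounds for it under random noise that hold at every relaxation order, in every fixed dimension $d\ge2$. Let $n$ sensors be uniform in a convex body, with fixed anchors and a fixed radio range. Let all distances within range be measured with independent relative Gaussian errors of level $\sigma\le1$. If $n\sigma\to\infty$, the relaxed value is a vanishing fraction of the true minimum. Moreover, with high probability the root mean square error of the first-moment estimate is at least $(1-o(1))\min\{1,\sigma\sqrt{2\log n\sigma}\}$ times the standard deviation of the sensor positions. For fixed $\sigma$, this is asymptotically no better than placing every sensor at the centroid.

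When all distances are measured and the anchors affinely span the space, the threshold $1/n$ is sharp up to constants, and so is the error bound while $\sigma\sqrt{2\log(3+n\sigma)}\le1$. In that setting least squares has error $O_P(\sigma/\sqrt n+\sigma^2)$, and for $\sigma\le c/\log n$ a reweighting of the anchor terms restores exactness. The lower bounds rest on a band-limited distribution that can be coupled with itself to lengthen any edge by an exactly prescribed amount.

**Key words:** Sensor network localization, sum of squares (SOS), sparse moment relaxation, random noise, exactness, lower bound.

## 1 Introduction

In sensor network localization, unknown points $p_1,\dots,p_n\in\mathbb R^d$ are to be found from known anchors $a_1,\dots,a_m$ and some measured distances. Let $\mathcal A$ be the set of measured sensor–sensor pairs and $\mathcal B$ the set of measured sensor–anchor pairs. For $X=[x_1,\dots,x_n]$, write $x_e=x_i-x_j$ if $e=(i,j)\in\mathcal A$, and $x_e=x_i-a_k$ if $e=(i,k)\in\mathcal B$. Given measurements $d_e$, consider

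$$f^*=\min_X f(X),\qquad f=\sum_{e\in\mathcal A}q_e^2+W\sum_{e\in\mathcal B}q_e^2,\qquad q_e=\|x_e\|^2-d_e^2. \tag{1.1}$$

The usual choice is $W=1$. We keep the anchor weight $W$ as a parameter because it controls the phenomenon studied here.

The standard convex relaxations are the semidefinite program (SDP) of Biswas and Ye [3], its edge-based version [15], and the second-order cone relaxation [11]. Nie [8] introduced an SOS relaxation of (1.1) with one small moment matrix for each edge. Gouveia and Pong [4] proved that it is stronger than the edge-based SDP.

For a fixed network, Nie bounded the location error by a constant times the largest relative measurement error $\delta$ [8, Theorem 4.6]. His hypotheses include that all optimal moment matrices have rank one. In his experiment with Gaussian noise, the error is roughly proportional to the noise level [8, Example 5.3].

Two improvements are natural to hope for. Independent errors should average out when many distances are measured, leaving a location error much smaller than $\delta$. And when the relaxation is inexact, a higher order should help. We show that both hopes fail once

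$$\lambda=\frac{\sigma|\mathcal A|}{W|\mathcal B|} \tag{1.2}$$

is large, where $\sigma$ is the noise level. For $d\ge2$ and the noise model of [8], the following hold at all orders simultaneously.

* Take any network in the unit ball with large enough mean degree, in which half of the sensor–sensor edges have length bounded below. As $\lambda\to\infty$, the relaxed value is $O_P(\lambda^{-1}\log^2\lambda)\,f^*$ (Theorem 3.4).
* If also the maximum degree is $O(D)$, where $D=|\mathcal A|/n$, then the error is at least of order $\min\{1,\sigma\sqrt{\log\min(\lambda,D)}\}$ (Theorem 4.2).
* For random networks with fixed anchors and radio range, the error is at least $(1-o(1))\min\{1,\sigma\sqrt{2\log\lambda}\}\,S$. Here $S$ is the standard deviation of a sensor position (Theorem 4.3).

For random networks with all distances measured and affinely spanning anchors, Theorem 5.3 gives matching upper bounds. With $W=1$ the picture is as follows.

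| Noise level | Relaxation | Root mean square error |
|---|---|---|
| $\sigma\le c/n$ | exact at order two | $O_P(\sigma/\sqrt n)$ |
| $n\sigma\to\infty$, $\ \sigma\sqrt{2\log(3+n\sigma)}\le1$ | inexact at every order | of order $\sigma\sqrt{\log n\sigma}$ |
| $\sigma$ fixed | inexact at every order | at least $(1-o(1))S$ |

Above the threshold, adding sensors therefore makes the estimate worse. The loss is due to the relaxation, since the minimizer of (1.1) has error $O_P(\sigma/\sqrt n+\sigma^2)$ throughout the table.

The closest earlier work is the following. Biswas et al. [2] observed that SDP estimates crowd toward the center under noise, which they attributed to the SDP's use of extra dimensions. Our construction produces shrinkage with genuine probability measures on $\mathbb R^d$, which no higher-order moment condition on edges can exclude. Such locally consistent measures appear in [7], and for continuous graphical models in [14]. Sparse relaxations without the running intersection property were already known to be inexact in examples [9], even at every order [10, Example 3.4].

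For noisy localization, Javanmard and Montanari [6] proved upper and lower error bounds for an SDP under adversarial noise, and proposed stochastic noise as a further direction. Stability of nonconvex stress minimization is studied in [1]. We know of no earlier noise threshold or statistical lower bound for the relaxation of [8].

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $t_+=\max(t,0)$, and $\operatorname{rms}(w)=(n^{-1}\sum_i\|w_i\|^2)^{1/2}$. Limits are taken as $n\to\infty$, and $\sigma,W$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ denote orders in probability. Positive constants $c,C$ may depend on quantities declared fixed. They never depend on $n$, $\sigma$, $W$ or the relaxation order.

Section 2 describes the relaxations and the models. Section 3 constructs the locally consistent measures and bounds the relaxed value. Section 4 proves the error lower bounds, Section 5 proves the upper bounds, and Section 6 concludes.

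## 2 Edge-based SOS relaxations

### 2.1. The hierarchy

A *block* is the group of variables $x_i$ of one sensor, or $(x_i,x_j)$ for $(i,j)\in\mathcal A$. Fix an order $r\ge2$. Consider linear functionals $L$ on the span of the monomials of degree at most $2r$ that lie in a block. Call $L$ *feasible* if $L(1)=1$ and $L(s^2)\ge0$ for every polynomial $s$ of degree at most $r$ in a block. Put

$$\gamma_r=\inf\{L(f):L\text{ feasible of order }r\},\qquad \gamma_\infty=\sup_r\gamma_r .$$

Then $0\le\gamma_2\le\gamma_3\le\dots\le\gamma_\infty\le f^*$. The relaxation is *exact* if $\gamma_r=f^*$. For $r=2$ and $W=1$ it is the program (3.10)–(3.12) of [8].

The estimate given by $L$ is $\bar x_i=L(x_i)$. This is the extracted point when the moment matrices have rank one. First moments are also used in [8, Remark 3.12] when extraction fails. We write

$$u_i=x_i-p_i,\qquad \bar u_i=\bar x_i-p_i,\qquad \operatorname{RMSD}(L)=\operatorname{rms}(\bar u).$$

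A feasible $L$ of order $r$ is *near-optimal* if $L(f)\le\gamma_r+\sigma W|\mathcal B|$. Our lower bounds cover all near-optimal $L$, so they do not depend on attainment or on the solver. All probabilistic bounds below are uniform over the orders and functionals in question.

Positivity gives the Cauchy–Schwarz inequality for $L$ on each block. Hence $L(q_e^2)\ge (Lq_e)^2$ and $L\|x_e\|^2\ge\|\bar x_e\|^2$, and so

$$L(f)\ge\sum_{e\in\mathcal A}\big(\|\bar x_e\|^2-d_e^2\big)_+^2. \tag{2.1}$$

### 2.2. Noise and network models

The first assumption is in force throughout.

**Assumption 2.1.** The dimension $d\ge2$ is fixed, sensors and anchors lie in the unit ball, and $\mathcal A,\mathcal B$ are nonempty. Also $W\ge1$ and $0<\sigma\le1$. The measurements are $d_e=\|p_e\|(1+\sigma g_e)$, where the $g_e$ are independent standard Gaussians, independent of the positions.

Only $d_e^2$ enters (1.1). We set

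$$z_e=d_e^2-\|p_e\|^2=\|p_e\|^2(2\sigma g_e+\sigma^2g_e^2),$$

$$\tau(\Lambda)=\sqrt{2\log(3+\Lambda)},\qquad \kappa(\Lambda)=\min\{1,\sigma\tau(\Lambda)\}.$$

Note that $\tau\ge1$ and $\kappa\ge\sigma$. The next two assumptions are used only where stated.

**Assumption 2.2.** For a fixed $\ell>0$, at least half of the edges $e\in\mathcal A$ are *long*, meaning $\|p_e\|\ge\ell$.

**Assumption 2.3.** A convex body $\Omega$, a nonempty finite set of anchors in $\Omega$, and a range $\rho>0$ are fixed. The sensors are independent and uniform in $\Omega$. The sets $\mathcal A,\mathcal B$ consist of all pairs at true distance at most $\rho$.

Under Assumption 2.3 we write

$$c_\Omega=\mathbb Ep_1,\qquad S^2=\mathbb E\|p_1-c_\Omega\|^2,\qquad \kappa_n=\kappa(n\sigma/W).$$

In this model $|\mathcal A|/n^2$ and $|\mathcal B|/n$ converge in probability to positive constants. Thus w.h.p. $\lambda$ is of order $n\sigma/W$, and Assumption 2.2 holds for a small fixed $\ell$.

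## 3 The relaxation gap

### 3.1. Lengthening edges at no cost

We blur every sensor by the same distribution. On each edge we then couple the two blurs so that their difference has a prescribed length and is perpendicular to the edge. One distribution has to serve for all directions and all small lengths.

**Lemma 3.1.** *There is a probability density $\phi$ on $\mathbb R^d$, with all moments finite, that has the following property. For every $h\in\mathbb R^d$ with $\|h\|\le1$, there are random vectors $U,U'$, each with density $\phi$, such that $U-U'\in\{h,-h\}$ almost surely.*

*Proof.* We first construct a bounded positive density with all moments finite such that

$$|\partial_h^k\phi|\le\phi\qquad(k\ge0,\ \|h\|\le1), \tag{3.1}$$

where $\partial_h$ is the directional derivative. We start from a classical product of the kind used by Ingham [5]:

$$\psi(z)=\prod_{j\ge1}\Big(\frac{\sin(z/j^2)}{z/j^2}\Big)^2.$$

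It is entire, nonnegative on $\mathbb R$, and $\psi(0)=1$. We have $|\sin w/w|\le\exp(|\operatorname{Im}w|)\min\{1,1/|w|\}$. At least $\sqrt{|z|/\mathrm e}-1$ indices $j$ satisfy $|z|/j^2\ge\mathrm e$. Therefore

$$|\psi(z)|\le\exp\big(2+4|\operatorname{Im}z|-\sqrt{|z|}\big).$$

Cauchy's estimate on a circle of radius $k$ now gives $|\psi^{(k)}(t)|\le\exp(7k-\sqrt{|t|})$ for real $t$ and $k\ge1$.

Let $w(t)=\exp(-\sqrt{|t|}/2)$ and $\phi_1=\psi*w$. From $w(t)w(s)\le w(t-s)\le w(t)/w(s)$ we get

$$cw\le\phi_1\le Cw,\qquad |\phi_1^{(k)}|\le C\exp(7k)\,w.$$

So $|\phi_1^{(k)}|\le M^k\phi_1$ for some $M$ and all $k\ge0$. Let $\phi(t_1,\dots,t_d)$ be the density proportional to $\prod_l\phi_1(t_l/(Md))$. It has all moments, and the multinomial formula gives (3.1).

Next expand $1/\cosh(s/2)=\sum_k b_ks^k$. Here $b_0=1$ and $\sum_k|b_k|=1/\cos(1/2)<2$. By (3.1), the function

$$\nu=\sum_kb_k\,\partial_h^k\phi$$

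is positive, and $|\partial_h^j\nu|\le2\phi$ for every $j$. Its Taylor series in the direction $h$ therefore converges to it. Rearranging an absolutely convergent double series gives

$$\tfrac12\big(\nu(x+h/2)+\nu(x-h/2)\big)=\cosh(\partial_h/2)\,\nu(x)=\phi(x).$$

In particular $\nu$ is a probability density. Take $Y$ with density $\nu$ and an independent uniform sign $\epsilon$. Then $U=Y+\epsilon h/2$ and $U'=Y-\epsilon h/2$ have the required properties. ∎

**Theorem 3.2.** *Let $U$ have density $\phi$. For every network, all data $d_e$, every configuration $Y=[y_1,\dots,y_n]$ and every $s>0$,*

$$\gamma_\infty\le\sum_{e\in\mathcal A}\operatorname{dist}\big(d_e^2-\|y_e\|^2,\,[0,s]\big)^2+W\sum_{e\in\mathcal B}\mathbb E_U\big(\|y_e+\sqrt s\,U\|^2-d_e^2\big)^2. \tag{3.2}$$

*Proof.* Give $x_i$ the law of $y_i+\sqrt s\,U$. For $e=(i,j)\in\mathcal A$, let $t_e$ be the point of $[0,s]$ nearest to $d_e^2-\|y_e\|^2$. Since $d\ge2$, there is $h\perp y_e$ with $\|h\|^2=t_e/s$. Take $U,U'$ from Lemma 3.1 and give $(x_i,x_j)$ the law of $(y_i+\sqrt s\,U,\ y_j+\sqrt s\,U')$. Almost surely,

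$$\|x_e\|^2=\|y_e\pm\sqrt s\,h\|^2=\|y_e\|^2+t_e.$$

The edge laws have the prescribed sensor laws as marginals. Their moments therefore define a feasible functional of every order, and its value on $f$ is the right side of (3.2). ∎

Thus every sensor–sensor edge can be lengthened independently, and only the anchor terms pay for the blur. Edges cannot be shortened in this way, by (2.1). To absorb errors of both signs, we first shrink the network.

**Corollary 3.3.** *For given positions, and with $\tau=\tau(\lambda)$,*

$$\mathbb E\gamma_\infty\le CW|\mathcal B|\,(\sigma\tau+\sigma^4\tau^4)\le C\sigma^2|\mathcal A|\,\tau^4/\lambda .$$

*Proof.* Let $\kappa=\kappa(\lambda)$. Apply Theorem 3.2 with $y_i=(1-\kappa)p_i$ and $s=16(\sigma\tau+\sigma^2\tau^2)$.

Let $e\in\mathcal A$. If $|g_e|\le\tau$, then

$$d_e^2-\|y_e\|^2=\|p_e\|^2\big((1+\sigma g_e)^2-(1-\kappa)^2\big)\in[0,s].$$

In general put $\xi=(|g_e|-\tau)_+$. Clipping $g_e$ to $[-\tau,\tau]$ changes $d_e^2$ by at most $4\sigma\xi(2+2\sigma\tau+\sigma\xi)$. Also $\mathbb E(\xi^2+\xi^4)\le C\exp(-\tau^2/2)\le C/\lambda$. So the first sum in (3.2) has expectation at most

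$$C|\mathcal A|\sigma^2(1+\sigma^2\tau^2)/\lambda=CW|\mathcal B|\,\sigma(1+\sigma^2\tau^2).$$

For $e=(i,k)\in\mathcal B$, the residual is $2p_e\cdot v+\|v\|^2-z_e$ with $v=-\kappa p_i+\sqrt s\,U$. Its second moment is at most $C(\kappa^2+s+s^2+\sigma^2)$. These two estimates give the first inequality. The second follows from (1.2), $\sigma\le1$ and $\tau\ge1$. ∎

### 3.2. The gap at every order

**Theorem 3.4.** *There is $C_0$, depending only on $d$, with the following property. If Assumption 2.2 holds and $|\mathcal A|\ge C_0n$, then for every $\theta>0$,*

$$\mathbb P(\gamma_\infty\ge\theta f^*)\le\frac{C\log^2(3+\lambda)}{\theta\lambda}+\exp(-|\mathcal A|/224).$$

*Proof.* Let $M\ge|\mathcal A|/2$ be the number of long edges and let $N=dn$. Warren's theorem [16] states that $M\ge N$ real polynomials of degree at most $k$ in $N$ variables take at most $(4\mathrm ekM/N)^N$ sign vectors without zero entries. We apply it with $k=2$ to the polynomials $\|x_e\|^2-\|p_e\|^2$ of the long edges.

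Fix one of these sign vectors. Call a long edge *opposed* if its sign is positive and $g_e\in[-1,-\frac12]$, or its sign is negative and $g_e\in[\frac12,1]$. These events are independent, and each has probability greater than $1/7$. By Chernoff's bound, the probability of fewer than $M/14$ opposed edges is at most $\exp(-M/56)$.

For $C_0$ large, $(8\mathrm eM/N)^N\le\exp(M/112)$. So, outside an event of probability $\exp(-M/112)$, every sign vector has at least $M/14$ opposed edges. An opposed edge has $|q_e(X)|\ge\sigma\ell^2/2$. Configurations with no zero sign are dense, so continuity gives

$$f^*\ge\sigma^2\ell^4|\mathcal A|/112.$$

The claim follows from Corollary 3.3 and Markov's inequality. ∎

**Remark 3.5.** If all moment matrices of an optimal $L$ have rank one, then $L$ is evaluation at a configuration and $\gamma_r=f^*$. So for these networks the rank-one hypothesis [8, Assumption 4.3] fails w.h.p. once $\sigma|\mathcal A|/|\mathcal B|\to\infty$. This happens even if every sensor is joined directly to $d+1$ affinely independent anchors.

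## 4 Lower bounds for the error

By Corollary 3.3 and (2.1), a near-optimal estimate must nearly respect most of the measurements that came out much too small. This forces it to contract.

Fix $\eta\in(0,\frac12)$, choose $0<\Lambda\le\lambda$, and put $\kappa=\kappa(\Lambda)$. Call $e\in\mathcal A$ *low* if

$$|1+\sigma g_e|\le1-(1-\eta)\kappa .$$

Edges are low independently, with a common probability $\beta$. Given $L$, call a low edge *bad* if

$$\|\bar x_e\|>\big(1-(1-2\eta)\kappa\big)\|p_e\|.$$

**Lemma 4.1.** *We have $\beta\ge c(3+\Lambda)^{-1+\eta/2}$. If $\lambda\to\infty$ and $\ell>0$ is fixed, then the number of bad edges with $\|p_e\|\ge\ell$ is $o_P(\beta|\mathcal A|)$, uniformly over near-optimal $L$ of all orders.*

*Proof.* Put $t=\kappa/\sigma\in[1,\tau(\Lambda)]$. An edge is low whenever $-g_e\in[(1-\eta)t,(1-\eta/2)t]$. This interval has length at least $\eta/2$. The Gaussian density on it is at least $c\exp(-(1-\eta/2)\tau(\Lambda)^2/2)$. This proves the first claim.

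Put $b=1-(1-\eta)\kappa\ge\eta$. A bad edge with $\|p_e\|\ge\ell$ satisfies

$$\|\bar x_e\|^2-d_e^2\ge\ell^2\big((b+\eta\kappa)^2-b^2\big)\ge2\ell^2\eta^2\sigma.$$

By (2.1) there are at most $C(\gamma_\infty+\sigma W|\mathcal B|)/\sigma^2$ such edges. This bound does not involve $L$. By Corollary 3.3 its expectation is at most $C|\mathcal A|\tau(\lambda)^4/\lambda$, which is $o(\beta|\mathcal A|)$ because $\Lambda\le\lambda$. ∎

### 4.1. General networks

**Theorem 4.2.** *Let Assumption 2.2 hold, let $D=|\mathcal A|/n\ge1$, and suppose that each sensor lies on at most $KD$ edges of $\mathcal A$, with $K$ fixed. If $\lambda\to\infty$, then w.h.p. every near-optimal $L$ of every order satisfies*

$$\operatorname{RMSD}(L)\ge c\,\kappa\big(\min\{\lambda,D\}\big).$$

*Proof.* Take $\eta=1/4$ and $\Lambda=\min\{\lambda,D\}$. Then $\beta D\ge c$, so $\beta|\mathcal A|\to\infty$. By Lemma 4.1, w.h.p. at least $\beta|\mathcal A|/4$ edges are long, low and not bad. Each such edge $e=(i,j)$ has

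$$\|\bar u_i\|+\|\bar u_j\|\ge\|p_e\|-\|\bar x_e\|\ge\kappa\ell/2.$$

Let $n_i$ be the number of low edges at sensor $i$. Summing over these edges gives

$$\frac{\kappa\ell\beta Dn}{8}\le\sum_in_i\|\bar u_i\|\le\Big(n\sum_in_i^2\Big)^{1/2}\operatorname{RMSD}(L).$$

The sum $\sum_in_i^2$ has mean at most $Cn(\beta D)^2$. By the Efron–Stein inequality its variance is at most $C\beta|\mathcal A|(\beta D)^2=Cn(\beta D)^3$. So w.h.p. $\sum_in_i^2\le Cn(\beta D)^2$, and the theorem follows. ∎

### 4.2. Random networks

For random networks we obtain an explicit constant, which does not depend on the range or on the anchors.

**Theorem 4.3.** *Let Assumption 2.3 hold and let $n\sigma/W\to\infty$. For every fixed $\varepsilon>0$, w.h.p. every near-optimal $L$ of every order satisfies*

$$\operatorname{RMSD}(L)\ge(1-\varepsilon)\,S\,\min\Big\{1,\ \sigma\sqrt{2\log(n\sigma/W)}\Big\}.$$

*Proof.* We first construct weights that turn local contraction into global contraction. Let $a,b$ be independent and uniform in $\Omega$. We claim that there is a bounded symmetric function $\omega\ge0$ on $\Omega^2$, vanishing on pairs farther apart than $\rho$, such that

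$$\mathbb E\big[\omega(a,b)(a-b)\mid a\big]=a-c_\Omega. \tag{4.1}$$

Fix an integer $M\ge2/\rho$ and put $y_l=a+(l/M)(b-a)$. For $0\le l<M$, the pair $(y_l,y_{l+1})$ lies in $\Omega^2$. It is a linear image of $(a,b)$ with determinant $M^{-d}$. So it has a density $\omega_l\le M^d$ with respect to the law of $(a,b)$.

Let $\omega=M\sum_l\omega_l$. It has the required support, and exchanging $a$ and $b$ shows that it is symmetric. For bounded measurable $v:\Omega\to\mathbb R^d$, telescoping gives

$$\mathbb E\big[\omega(a,b)(v(a)-v(b))\cdot(a-b)\big]=\mathbb E\big[(v(a)-v(b))\cdot(a-b)\big].$$

By symmetry, the two sides equal $2\mathbb E[v(a)\cdot\omega(a,b)(a-b)]$ and $2\mathbb E[v(a)\cdot(a-c_\Omega)]$. This proves (4.1).

Now choose $\Lambda=c_0n\sigma/W$, with $c_0$ so small that $\Lambda\le\lambda$ w.h.p. Lemma 4.1 gives $\beta n\to\infty$. For $e=(i,j)\in\mathcal A$, let $\omega_e=\omega(p_i,p_j)/\beta$ if $e$ is low. Let $\omega_e=0$ for all other pairs, and put

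$$v_i=\frac1n\sum_{j\ne i}\omega_{ij}(p_i-p_j).$$

Given $p_i$, the summands are independent, with mean $p_i-c_\Omega$ and second moment at most $C/\beta$. Hence $\mathbb E\|v_i-(p_i-c_\Omega)\|^2\le C/(\beta n)\to0$. It follows that

$$\operatorname{rms}(v)=S+o_P(1),\qquad \frac1n\sum_iv_i\cdot(p_i-c_\Omega)=S^2+o_P(1). \tag{4.2}$$

Next we control the bad edges. Let $b_i$ be the number of them at sensor $i$. The expected number of low edges with $\|p_e\|<\ell$ is at most $C\ell^d\beta n^2$. We apply Lemma 4.1 conditionally on the positions and then let $\ell\to0$. This gives $\sum_ib_i=o_P(\beta n^2)$.

Draw independent $g_{ij}$ for the unmeasured pairs as well, and let $n_i\ge b_i$ count all low pairs at $i$. This is a binomial variable with mean and variance at most $\beta n$. Considering separately $n_i\le2\beta n$ and $n_i>2\beta n$ gives

$$b_i^2\le2\beta n\,b_i+4(n_i-\mathbb En_i)^2.$$

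Since $\beta n\to\infty$, we obtain

$$\sum_ib_i^2=o_P(\beta^2n^3). \tag{4.3}$$

Finally put $R=\operatorname{RMSD}(L)$ and $w_i=\bar u_i+(1-2\eta)\kappa(p_i-c_\Omega)$. If $e=(i,j)$ is low and not bad, then

$$p_e\cdot(w_i-w_j)=p_e\cdot\bar x_e-\big(1-(1-2\eta)\kappa\big)\|p_e\|^2\le0.$$

Dropping these terms and using (4.3) with Cauchy–Schwarz, we get

$$\frac1n\sum_iv_i\cdot w_i=\frac1{n^2}\sum_{e=(i,j)\in\mathcal A}\omega_e\,p_e\cdot(w_i-w_j)\le\frac{C}{\beta n^2}\sum_ib_i\|w_i\|\le o_P(1)(R+\kappa).$$

By (4.2), the left side is at least $(1-2\eta)\kappa(S^2-o_P(1))-(S+o_P(1))R$. Therefore

$$R\ge(1-2\eta-o_P(1))\,\kappa S.$$

The ratio of $\kappa$ to $\min\{1,\sigma\sqrt{2\log(n\sigma/W)}\}$ tends to one. Taking $\eta<\varepsilon/2$ completes the proof. ∎

**Example 4.4.** Take the geometry of [8, Section 5]: $\Omega=[-0.5,0.5]^2$, anchors $(\pm0.45,\pm0.45)$, $\rho=0.3$ and $W=1$. The experiments there keep at most ten new edges per sensor. Suppose instead that every distance within range is used. Here $S=1/\sqrt6$, and the largest relative error is $\delta=(2+o_P(1))\sigma\sqrt{\log n}$. For $\sigma=n^{-\theta}$ with fixed $0<\theta<1$, Theorem 4.3 gives

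$$\operatorname{RMSD}(L)\ge\Big(\sqrt{\tfrac{1-\theta}{12}}-o_P(1)\Big)\,\delta .$$

The root mean square location error is thus at least a fixed fraction of the *largest* of about $n^2$ independent measurement errors. No bound of the form $o(\delta)$ holds at any order.

**Remark 4.5.** Section 6 of [8] suggests multiplying the terms of $f$ by random positive weights. Suppose these are drawn independently of each other and of the data, from a fixed law with finite mean. Then Theorems 4.2 and 4.3 remain true. Indeed, Corollary 3.3 holds after averaging over the weights. In the definition of a low edge, we also require its weight to be at least the median. This changes $\beta$ by at most a factor of two, and the proofs are otherwise the same.

## 5 Matching upper bounds

In this section Assumption 2.3 holds with $\rho=2$, so that all distances are measured, and the anchors affinely span $\mathbb R^d$. We call such a network *fully measured*.

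Let $P=[p_1,\dots,p_n]$, $H=I-\mathbf 1\mathbf 1^T/n$ and $P_0=PH$. Let $Z=(z_{ij})$ be the symmetric matrix of sensor–sensor errors, with zero diagonal. W.h.p.,

$$P_0P_0^T\succeq cnI,\quad \sum_{e\in\mathcal B}z_e^2\le C\sigma^2n,\quad \max_i\sum_jz_{ij}^2\le C\sigma^2n,\quad \|Z\|_{\rm op}\le C(\sigma\sqrt n+\sigma^2n). \tag{5.1}$$

The first two bounds follow from the law of large numbers. The third follows from a fourth-moment bound for each row sum and a union bound. For the last, the part of $Z$ linear in $g$ has independent centered Gaussian entries above the diagonal, so its norm is $O(\sigma\sqrt n)$ w.h.p. [13, Section 4.4]. The quadratic part has Frobenius norm $O(\sigma^2n)$ w.h.p. We work on the event (5.1).

Let $f_{\mathcal B}=\sum_{e\in\mathcal B}q_e^2$, and let $\Delta$ be the matrix of polynomials $\Delta_{ij}=\|x_i-x_j\|^2-\|p_i-p_j\|^2$. For feasible $L$, put

$$\Gamma=\frac1n\|L\Delta\|_F,\qquad V=\frac1n\sum_iL\big(\|u_i\|^2+\|u_i\|^4\big).$$

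**Lemma 5.1.** *There is $\alpha>0$, depending only on the anchors, such that the following holds. For $y\in\mathbb R^d$, let $Q_k(u)=2(y-a_k)\cdot u+\|u\|^2$. Then*

$$\sum_kQ_k^2-\alpha\|u\|^2\qquad\text{and}\qquad C(1+\|y\|^2)\sum_kQ_k^2-\|u\|^4$$

*are SOS. Consequently every feasible $L$ satisfies*

$$V\le C\big(L(f_{\mathcal B})/n+\sigma^2\big). \tag{5.2}$$

*Proof.* Let $\bar Q$ and $\bar a$ be the averages over $k$. Then

$$\sum_kQ_k^2=m\bar Q^2+4\sum_k\big((a_k-\bar a)\cdot u\big)^2.$$

The last quadratic form is positive definite, which gives the first claim. With $l=2(y-a_1)\cdot u$ we have $\|u\|^4=2Q_1^2+2l^2-(Q_1+l)^2$, which gives the second. For (5.2), take $y=p_i$, so that $Q_k(u_i)=q_e+z_e$ for $e=(i,k)$, and use (5.1). ∎

At order two, (5.2) bounds all moments on sublevel sets of $L(f)$. So $\gamma_2$ is attained.

**Lemma 5.2.** *Let $L$ be feasible. Suppose that $L(f_{\mathcal B})$ cannot be decreased by applying one rigid motion to all the variables $x_i$. Then*

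$$\operatorname{RMSD}(L)\le C(\Gamma+V+\sigma^2)+O_P(\sigma/\sqrt n).$$

*Proof.* We first show that $\bar u$ is close to an infinitesimal rigid motion. With $U=[u_1,\dots,u_n]$,

$$H\Delta H=-2H(U^TP+P^TU+U^TU)H.$$

Cauchy–Schwarz on each block gives $\|L(U^TU)\|_F\le nV$. Hence $U_0=L(U)H$ satisfies

$$\|U_0^TP_0+P_0^TU_0\|_F\le Cn(\Gamma+V).$$

Write $U_0=GP_0+N$ with $NP_0^T=0$. The matrix on the left is the sum of $P_0^T(G+G^T)P_0$, $N^TP_0$ and $P_0^TN$, and these three are mutually orthogonal. By (5.1),

$$\|G+G^T\|_F+\|N\|_F/\sqrt n\le C(\Gamma+V).$$

So there is a map $\zeta(x)=Jx+b$, with $J=(G-G^T)/2$ skew-symmetric, such that

$$\bar u_i=\zeta(p_i)+w_i,\qquad \operatorname{rms}(w)\le C(\Gamma+V).$$

It remains to bound $|\zeta|=\|J\|_F+\|b\|$. The flow of $\zeta$ consists of rigid motions, so $L(f_{\mathcal B})$ has derivative zero along it at time zero. For $e=(i,k)\in\mathcal B$, skew-symmetry gives

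$$(x_i-a_k)\cdot\zeta(x_i)=p_e\cdot\zeta(p_i)+u_i\cdot\zeta(a_k).$$

The vanishing of the derivative therefore reads

$$0=\sum_{e=(i,k)\in\mathcal B}\Big[\big(2p_e\cdot\zeta(p_i)+2p_e\cdot w_i+L\|u_i\|^2-z_e\big)\,p_e\cdot\zeta(p_i)+L\big(q_e\,u_i\cdot\zeta(a_k)\big)\Big].$$

Since the anchors affinely span, (5.1) gives

$$\sum_{\mathcal B}\big(p_e\cdot\zeta(p_i)\big)^2\ge c\sum_i\|\zeta(p_i)\|^2\ge cn|\zeta|^2.$$

The sum $\sum_{\mathcal B}z_e\,p_e\cdot\zeta(p_i)$ is a linear form in $(J,b)$. Given the positions, each of its coefficients has mean $O(n\sigma^2)$ and variance $O(n\sigma^2)$.

The remaining terms are at most $Cn|\zeta|(\operatorname{rms}(w)+V+\sigma^2)$ in absolute value. Here we use Cauchy–Schwarz and $L(f_{\mathcal B})\le Cn(V+\sigma^2)$. Thus

$$|\zeta|\le C(\Gamma+V+\sigma^2)+O_P(\sigma/\sqrt n),$$

which proves the lemma. ∎

Rigid motions preserve feasibility and the sensor–sensor terms of $f$. So Lemma 5.2 applies to every optimal $L$, and also to evaluation at a global minimizer of $f$.

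Part (i) of the next theorem uses standard low-rank estimation arguments. It serves as a benchmark and as a step toward part (ii).

**Theorem 5.3.** *Let the network be fully measured and let $1\le W\le n$. There is $c_1\in(0,1]$ such that the following hold.*

*(i) Every global minimizer $X^*$ of $f$ satisfies*

$$\operatorname{rms}(x^*-p)=O_P\big(\sigma\sqrt{W/n}+\sigma^2\big).$$

*(ii) If $W\le n/\log n$ and $\sigma\le c_1W/n$, then w.h.p. $\gamma_2=f^*$, and evaluation at $X^*$ is the unique optimal functional of order two.*

*(iii) If $\sigma\ge c_1W/n$ and $\sigma\tau(n\sigma/W)\le1$, then every optimal $L$ of every order satisfies $\operatorname{RMSD}(L)=O_P(\kappa_n)$.*

*Proof.* (i) Let $L$ be evaluation at $X^*$, and write $\Delta$ for $\Delta(X^*)$. This matrix has rank at most $2d+2$. The inequality $f(X^*)\le f(P)$ gives

$$\|\Delta\|_F^2\le2\langle Z,\Delta\rangle+CW\sigma^2n\le C\|Z\|_{\rm op}\|\Delta\|_F+CW\sigma^2n.$$

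Hence $\Gamma\le C(\sigma\sqrt{W/n}+\sigma^2)\le C\sigma$.

To bound $V$, we use the Procrustes inequality [12, Lemma 5.4]. For $X_0\in\mathbb R^{d\times n}$ it states that

$$\min_{O\text{ orthogonal}}\|OX_0-P_0\|_F^2\le\frac{\|X_0^TX_0-P_0^TP_0\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(P_0P_0^T)}.$$

For $X_0=X^*H$, the matrix in the numerator is $-H\Delta H/2$. So some congruent copy $Y$ of $X^*$ has the same centroid $\bar p$ as $P$ and satisfies $\sum_i\|v_i\|^2\le Cn\Gamma^2$, where $v_i=y_i-p_i$. The diagonal entries of the same matrix are

$$\|v_i\|^2+2(p_i-\bar p)\cdot v_i=\frac1n\sum_j\Delta_{ij}-\frac1{2n^2}\sum_{j,l}\Delta_{jl}.$$

Their squares sum to at most $Cn\Gamma^2$, so also $\sum_i\|v_i\|^4\le Cn\Gamma^2$. Optimality of $X^*$ now gives $f_{\mathcal B}(X^*)\le f_{\mathcal B}(Y)\le C\sigma^2n$. By (5.2),

$$V\le C\sigma^2. \tag{5.3}$$

Lemma 5.2 proves (i).

(ii) Put $q_e^*=q_e(X^*)$. Let $\mathcal A_i$ and $\mathcal B_i$ be the sets of edges at sensor $i$. Since $\sigma\le1/\log n$, w.h.p. $\max_{\mathcal B}z_e^2\le C\sigma^2\log n$. Moving $x_i^*$ to $p_i$ cannot decrease $f$. So (5.1) and (5.3) give, for every $i$,

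$$\sum_{\mathcal A_i}(q_e^*)^2+W\sum_{\mathcal B_i}(q_e^*)^2\le C\big(\sigma^2n+W\sigma^2\log n\big)\le C\sigma^2n.$$

By Cauchy–Schwarz, if $c_1$ is small enough, then

$$4\sum_{\mathcal A_i}|q_e^*|+2W\sum_{\mathcal B_i}|q_e^*|\le C\sigma n\le\alpha W/2. \tag{5.4}$$

Put $w_i=x_i-x_i^*$ and $Q_e=q_e-q_e^*$. Because $\nabla f(X^*)=0$, we have the polynomial identity

$$f-f^*=\sum_{e=(i,j)\in\mathcal A}\big(Q_e^2+2q_e^*\|w_i-w_j\|^2\big)+W\sum_{e=(i,k)\in\mathcal B}\big(Q_e^2+2q_e^*\|w_i\|^2\big).$$

Any feasible $L$ satisfies $0\le L\|w_i-w_j\|^2\le2L\|w_i\|^2+2L\|w_j\|^2$. By (5.4) and Lemma 5.1 with $y=x_i^*$,

$$L(f)-f^*\ge W\sum_{\mathcal B}L(Q_e^2)-\frac{\alpha W}2\sum_iL\|w_i\|^2\ge\frac W2\sum_{\mathcal B}L(Q_e^2)\ge0.$$

Thus $\gamma_2=f^*$. If $L$ is optimal, then $L(Q_e^2)=0$ for $e\in\mathcal B$, and Lemma 5.1 gives $L\|w_i\|^2=L\|w_i\|^4=0$. By Cauchy–Schwarz, $L$ vanishes on all block monomials in $w$ of degrees one to four. So $L$ is evaluation at $X^*$.

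(iii) Here $|\mathcal B|=mn$ and $\lambda\le n\sigma/W$. Corollary 3.3 therefore gives $\gamma_\infty=O_P(Wn\kappa_n)$. By (5.2), $V=O_P(\kappa_n)$. For $e\in\mathcal A$ we have $L\Delta_e=Lq_e+z_e$ and $(Lq_e)^2\le L(q_e^2)$. Hence

$$\Gamma\le C\big(\sqrt{\gamma_\infty}/n+\sigma\big)=O_P\big(\sqrt{W\kappa_n/n}+\sigma\big)=O_P(\kappa_n),$$

because $W/n\le\sigma/c_1$ and $\sigma\le\kappa_n$. Lemma 5.2 completes the proof. ∎

Theorems 3.4, 4.3 and 5.3 establish the table in Section 1. For example, take $W=1$ and $\sigma=n^{-\theta}$ with fixed $\frac12\le\theta<1$. Then, at every order, the error of the relaxation exceeds that of least squares by a factor of order at least $\sqrt{n\log n}$. The theorems also suggest a remedy.

**Corollary 5.4.** *Let the network be fully measured, let $\sigma\le c_1/\log n$, and choose $W=\max\{1,n\sigma/c_1\}$. Then the relaxation of order two is exact w.h.p., and its error is $O_P(\sigma/\sqrt n+\sigma^{3/2})$. If instead $W=o(n\sigma)$, then w.h.p. no order is exact.*

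*Proof.* The first statement follows from Theorem 5.3(i) and (ii). The second follows from Theorem 3.4. ∎

## 6 Conclusions

In dimension at least two, an edge-based relaxation can fit noise by shrinking the network and blurring its sensors. The gain grows with the number of sensor–sensor edges, while the cost grows only with the total weight of the anchor edges. For the networks considered here, this destroys exactness and prevents averaging of the noise once $\sigma|\mathcal A|/(W|\mathcal B|)\to\infty$, whatever the order. For fully measured random networks, in the ranges of Theorem 5.3, the threshold and the error rate are sharp up to constants. There, a larger anchor weight restores exactness without enlarging the SDP.

The error lower bounds concern the first moments of the relaxation. They do not exclude a later improvement by local descent. We have not determined the best weights for limited radio range, or whether blocks of three or more sensors avoid the shrinkage.

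## References

[1] E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[2] P. Biswas, T.-C. Liang, K.-C. Toh, Y. Ye and T.-C. Wang. Semidefinite programming approaches for sensor network localization with noisy distance measurements. *IEEE Trans. Autom. Sci. Eng.* 3 (2006), 360–371.

[3] P. Biswas and Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. *Proc. IPSN*, 2004.

[4] J. Gouveia and T. K. Pong. Comparing SOS and SDP relaxations of sensor network localization. *Comput. Optim. Appl.* 52 (2012).

[5] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9 (1934).

[6] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13 (2013). arXiv:1103.1417.

[7] J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.* 17 (2006).

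[8] J. Nie. Sum of squares method for sensor network localization. *Comput. Optim. Appl.* 43 (2009). arXiv:math/0605652.

[9] J. Nie and J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials. *SIAM J. Optim.* 19 (2008). arXiv:math/0606476.

[10] J. Nie, Z. Qu, X. Tang and L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882.

[11] P. Tseng. Second-order cone programming relaxation of sensor network localization. *SIAM J. Optim.* 18 (2007).

[12] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. ICML*, 2016.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] Y. Wald and A. Globerson. Tightness results for local consistency relaxations in continuous MRFs. *Proc. UAI*, 2014.

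[15] Z. Wang, S. Zheng, Y. Ye and S. Boyd. Further relaxations of the semidefinite programming approach to sensor network localization. *SIAM J. Optim.* 19 (2008), 655–673.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968), 167–178.
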